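\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand\Eq[1]{Eq.~(\ref{#1})}
\newcommand\hH{\widehat{H}}
\newcommand\hL{\widehat{\Lambda_0}}

\begin{document}

\title{Comparing the estimated and the true variance of Shannon entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An entropy measured on $N$ independent observations is commonly reported with the error bar $(\hL/N)^{1/2}$, where $\hL$ is the plug-in estimator of the variance parameter, or varentropy. This recipe is justified when every state is visited many times. Here we determine how wrong it can be when nothing is assumed about the distribution. Let $R$ be the true variance of the plug-in entropy estimator divided by the mean square of the error bar. For every $N\geqslant3$ we find the exact supremum of $R$ over all distributions. It is approached by one outlier state on an infinitely diluted background, and it tends to a Poisson constant close to $2.55$. The infimum of $R$ is $1/2+1/N+O(N^{-2})$. For support size $M\ll N$, the supremum exceeds one by a term that decays only as $2/\ln(N/M)$. For mutual information, the corresponding ratio can be arbitrarily large or small.
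\end{abstract}

\maketitle

\section{Introduction}

Shannon entropy is estimated from histograms in fields ranging from ecology to neuroscience and finance. Often only one histogram is available, and it must supply both the plug-in estimate $\hH$ and its uncertainty. For a fixed distribution $\{s_i\}$ on $M$ states, the variance $\sigma^2_{\hH}$ is $\Lambda_0/N$ to leading order, where $N$ is the sample size and the variance parameter $\Lambda_0$ is the variance of $-\ln s_i$~\cite{Basharin,Harris}. Evaluating $\Lambda_0$ on the histogram gives an estimator $\hL$ and the error bar $(\hL/N)^{1/2}$, which underlies, for example, Hutcheson's test~\cite{Hutcheson}.

Ricci, Perinelli and Castelluzzo~\cite{Ricci} derived the asymptotic bias and variance of $\hL$. They pointed out that assessing its reliability in this way is circular, because both depend on further unknown parameters. They therefore turned to the maximum of $\Lambda_0$ for given $M$, which is attained when one outlier state stands on a uniform background (see also Reeb and Wolf~\cite{ReebWolf}).

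Shternshis and Mazzarisi~\cite{Shternshis} later expanded $\sigma^2_{\hH}$ up to an error $O(N^{-4})$ and corrected $\hL/N$ accordingly. Their coefficients contain $\sum_i1/s_i$, so the expansion is not uniform in the distribution. Limit theorems for growing supports~\cite{Morris,Paninski,MiaoYu} hold under conditions on the sequence of distributions. The known bounds of order $\ln^2[\min(M,N)]/N$~\cite{Antos,Jiao} are uniform, but they can exceed $\sigma^2_{\hH}$ by any factor. Efron and Stein~\cite{EfronStein} did compare a variance with the mean of its estimator for all distributions, but their theorem is one-sided and concerns the jackknife.

Here we ask whether the circularity can be removed by optimizing, instead of $\Lambda_0$, the variance ratio
\begin{equation}
R\equiv\frac{N\sigma^2_{\hH}}{\E(\hL)}\,,
\end{equation}
which equals one when the squared error bar is right on average. To our knowledge, it was not known that $R$ stays away from zero and infinity. We show that, for every $N\geqslant3$ and every distribution with at least two states,
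\begin{equation}
\label{main}
\frac{N^2}{2(N-1)^2}\leqslant R\leqslant\kappa_N\equiv\sup_{0<p<1}\frac{N\Var(n\ln n)}{\E[n(N-n)\ln^2n]}\,,
\end{equation}
where $n$ is binomial with parameters $N$, $p$. The upper bound is optimal for each $N$ and tends to $\kappa_\infty\cong2.55$. The lower bound is optimal up to $O(N^{-2})$.

Section~\ref{pairs} reduces the problem to pairs of states. The two sides of \Eq{main} are proved in Secs.~\ref{sup} and~\ref{inf}. Section~\ref{support} deals with a known support size. Section~\ref{examples} gives examples concerning single samples and mutual information, and Sec.~\ref{conclusions} concludes.

\section{Reduction of the variance ratio $R$ to pairs of states}
\label{pairs}

\subsection{Plug-in estimators and classical variance inequalities}

Let $X_1,\dots,X_N$, with $N\geqslant3$, be independent visits to $M\geqslant2$ states having probabilities $s_i>0$. Let $n_i$ be the number of visits to state $i$, and $\widehat p_i=n_i/N$. Then
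\begin{equation}
\label{estimators}
\hH=\ln N-\frac1N\sum_in_i\ln n_i\,,\qquad
\hL=\sum_i\widehat p_i\ln^2\widehat p_i-\hH^2=\frac1{N^2}\sum_{i<j}n_in_j\ln^2\frac{n_i}{n_j}\,.
\end{equation}
Throughout, a term multiplied by a vanishing count is zero. The histogram $(N-1,1)$ has positive probability, so $\E(\hL)>0$.

Let $f$ be a symmetric function of $k$ independent, identically distributed trials, and let $\E_r$ denote expectation conditional on the first $r$ trials. Given $k+1$ trials, let $\bar f$ be the average of $f$ over the $k+1$ ways of deleting one. We use two inequalities of Hoeffding~\cite{Hoeffding} and that of Efron and Stein~\cite{EfronStein}, respectively:
\begin{gather}
r\Var(\E_1f)\leqslant\Var(\E_rf)\leqslant\frac rk\Var f\qquad(0\leqslant r\leqslant k)\,,\label{H1}\\
\Var\bar f\leqslant\frac k{k+1}\Var f\,,\label{H2}\\
\Var f\leqslant k\E[(f-\E_{k-1}f)^2]\,.\label{ES}
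\end{gather}

\subsection{Pair decomposition}

Consider trials with three outcomes, of probabilities $x$, $y$, $1-x-y$. Let $a_k$, $b_k$ count the first two outcomes in the first $k$ trials. We write $a=a_{N-1}$, $a'=a_{N-2}$, $a''=a_{N-3}$, and likewise for $b$. The multinomial probabilities give
\begin{equation}
\label{shift}
\begin{aligned}
\E[a_kf(a_k)]&=kx\E f(a_{k-1}+1)\,,\\
\E[a_kb_kf(a_k,b_k)]&=k(k-1)xy\E f(a_{k-2}+1,b_{k-2}+1)\,.
\end{aligned}
\end{equation}
Define
\begin{align*}
g(m)&\equiv(m+1)\ln(m+1)-m\ln m\,,&D&\equiv g(a)-g(b)\,,\\
L(m)&\equiv\ln(m+1)\,,&A&\equiv L(a')-L(b')\,,
\end{align*}
and the two polynomials
\begin{equation}
\label{VW}
V(x,y)\equiv\frac1N\sum_{r=0}^{N-1}\E[(\E_rD)^2]\,,\qquad W(x,y)\equiv\frac{N-1}N\E(A^2)\,.
\end{equation}

The variance of $F=\sum_in_i\ln n_i$ is the sum, over $0\leqslant r\leqslant N-1$, of the mean conditional variances of $\E_{r+1}F$ given $X_1,\dots,X_r$. Setting $X_{r+1}=i$ instead of $j$ changes $F$ by $D$, evaluated on the other $N-1$ visits with $(x,y)=(s_i,s_j)$. A variable that equals $z_i$ with probability $s_i$ has variance $\sum_{i<j}s_is_j(z_i-z_j)^2$. The $r$-th term is therefore $\sum_{i<j}s_is_j\E[(\E_rD)^2]$. Since $N\sigma^2_{\hH}=\Var(F)/N$, this gives the first of the exact formulas
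\begin{equation}
\label{pairsum}
N\sigma^2_{\hH}=\sum_{i<j}s_is_jV(s_i,s_j)\,,\qquad \E(\hL)=\sum_{i<j}s_is_jW(s_i,s_j)\,.
\end{equation}
The second follows from Eqs.~(\ref{estimators}), (\ref{shift}). The weights in the two sums coincide, so any bound on the two-variable function $V/W$ is a bound on $R$, whatever the support size.

\subsection{Auxiliary inequalities}

Write $\Delta f(m)=f(m+1)-f(m)$ and
\[
u(m)\equiv\frac1{m+1}\,,\qquad\epsilon(m)\equiv g(m)-L(m)=m\ln(1+1/m)\,.
\]
For real $m\geqslant0$, define $\psi$ by $\epsilon(m)=\psi(L(m))$. Its derivative $\psi'=(m+1)\ln(1+1/m)-1$ is positive and decreasing. Thus $\psi$ is increasing and concave, with $\psi(0)=0$, $\psi(\ln2)=\ln2$, $\psi(\infty)=1$. On the integers it follows that
\begin{equation}
\label{eps}
0\leqslant\Delta\epsilon\leqslant\Delta L\,,\qquad \epsilon(m)/L(m)\text{ decreases from the value $1$ at }m=1\,.
\end{equation}
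Moreover,
\begin{equation}
\label{incr}
u\leqslant\Delta g\leqslant(2\ln2)\,u\,,\qquad(\ln2)\,u(m)\leqslant\Delta L(m)\leqslant\frac1{\sqrt{(m+1)(m+2)}}\,.
\end{equation}
Indeed, $(m+1)\Delta g(m)=2\int_0^1(1-t)[1-t^2/(m+1)^2]^{-1}dt$ decreases from $2\ln2$ to $1$, and $(m+1)\Delta L(m)=\epsilon(m+1)\geqslant\ln2$. The last bound is the inequality $\ln^2t\leqslant t+1/t-2$ at $t=(m+2)/(m+1)$.

If $m$ is binomial with mean $\mu$, then $\E u(m)\leqslant1/\mu$ by \Eq{shift}, and the same inequality gives $\E\ln^2[(m+1)/\mu]\leqslant1/\mu$. Hence, in mean square,
\begin{equation}
\label{limits}
L(m)-\ln\mu\to0,\ \ \epsilon(m)\to1\quad(\mu\to\infty)\,;\qquad L(m),\,g(m)\to0\quad(\mu\to0)\,,
\end{equation}
where the second part follows from $0\leqslant L(m)\leqslant g(m)\leqslant2m$.

Next, for $l<k$ one has $(\E_{l+1}-\E_l)f(a_k)=(a_{l+1}-a_l-x)\E_l\Delta f(a_{k-1})$. Orthogonality of these increments gives, for $r\leqslant k$,
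\begin{equation}
\label{cov}
-\Cov[\E_rf_1(a_k),\E_rf_2(b_k)]=xy\sum_{l=0}^{r-1}\E[\E_l\Delta f_1(a_{k-1})\,\E_l\Delta f_2(b_{k-1})]\,.
\end{equation}
The case $r=k$ contains the well-known fact that $\Cov[f_1(a_k),f_2(b_k)]\leqslant0$ if $f_1$, $f_2$ are monotone in the same direction. Applying this fact conditionally on the first $l$ trials, and then to those trials, yields
\begin{equation}
\label{sandwich}
\E[u(a_k)u(b_k)]\leqslant\E[\E_lu(a_k)\,\E_lu(b_k)]\leqslant\E u(a_k)\,\E u(b_k)\,.
\end{equation}
Finally, let $\pi_x\equiv\Prob(a\geqslant1)=1-(1-x)^{N-1}$. For $x,y>0$, \Eq{shift} gives
\begin{equation}
\label{umeans}
\E u(a')=\frac{\pi_x}{(N-1)x}\,,\qquad\E[u(a'')u(b'')]=\frac{\Prob(a\geqslant1,b\geqslant1)}{(N-1)(N-2)xy}\,.
\end{equation}

\section{Supremum of the variance ratio $R$}
\label{sup}

We show that the supremum of $V/W$ can be computed on the edge $y=0$. Let $G(x)\equiv\E g(a)$ and $B(x)\equiv\E L(a')$. Expanding the squares in \Eq{VW} gives
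\begin{equation}
\label{split}
\begin{aligned}
V(x,y)&=[G(x)-G(y)]^2+v(x)+v(y)+2c_V\,,\\
W(x,y)&=\frac{N-1}N[B(x)-B(y)]^2+w(x)+w(y)+2c_W\,,
\end{aligned}
\end{equation}
where
\begin{align*}
v(x)&=\frac1N\sum_{r=0}^{N-1}\Var[\E_rg(a)]\,,&c_V&=-\frac1N\sum_{r=0}^{N-1}\Cov[\E_rg(a),\E_rg(b)]\,,\\
w(x)&=\frac{N-1}N\Var L(a')\,,&c_W&=-\frac{N-1}N\Cov[L(a'),L(b')]\,.
\end{align*}
The three kinds of terms are compared separately.

\subsection{Variance and covariance terms}

Averaging $L(a')$ over the ways of deleting one of $N-1$ trials gives $h(a)$, where
\[
h(m)\equiv\frac m{N-1}\ln m+\left(1-\frac m{N-1}\right)\ln(m+1)=L(m)-\frac{\epsilon(m)}{N-1}\,.
\]
By \Eq{eps}, $0\leqslant\Delta g\leqslant C\Delta h$ with $C\equiv2(N-1)/(N-2)$. Therefore $\Var g(a)\leqslant C^2\Var h(a)$, and Eqs.~(\ref{H1}), (\ref{H2}) give
\begin{equation}
\label{diag}
v(x)\leqslant\frac12\Var g(a)\leqslant\frac{C^2}2\,\frac{N-2}{N-1}\Var L(a')=\frac{2N}{N-2}\,w(x)\,.
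\end{equation}

For the covariances we insert \Eq{incr} into \Eq{cov}, and then use Eqs.~(\ref{sandwich}), (\ref{umeans}):
\begin{align*}
c_V&\leqslant\frac{N-1}2\,xy\,(2\ln2)^2\E u(a')\,\E u(b')=\frac{2\ln^22}{N-1}\,\pi_x\pi_y\,,\\
c_W&\geqslant\frac{(N-1)(N-2)}N\,xy\,(\ln2)^2\E[u(a'')u(b'')]=\frac{\ln^22}N\Prob(a\geqslant1,b\geqslant1)\,.
\end{align*}
On the event $a\geqslant1$, condition on the earliest trial with the first outcome. The other $N-2$ trials remain independent, and each gives the second outcome with probability at least $y$. Hence
\[
\Prob(b\geqslant1\,|\,a\geqslant1)\geqslant1-(1-y)^{N-2}\geqslant\frac{N-2}{N-1}\,\pi_y\,,
\]
because $1-(1-y)^k$ is concave in $k$ and vanishes at $k=0$. We obtain the same constant as in \Eq{diag}:
\begin{equation}
\label{cross}
c_V\leqslant\frac{2N}{N-2}\,c_W\,.
\end{equation}

\subsection{Mean terms}

One has $B(x)=\E h(a)$ and $g(0)=h(0)=0$. Thus $G(x)/B(x)$ is the average of $g(m)/h(m)$ over $1\leqslant m\leqslant N-1$, with weights proportional to $\binom{N-1}mh(m)[x/(1-x)]^m$. By \Eq{eps},
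\[
\frac gh=\frac{1+\epsilon/L}{1-\epsilon/[(N-1)L]}
\]
decreases from the value $C$ at $m=1$. The derivative of the average with respect to $\ln[x/(1-x)]$ is the weighted covariance of $g/h$ with $m$, which is nonpositive. Hence $G/B$ is nonincreasing and at most $C$.

Let $0<y\leqslant x<1$ and $q\equiv G(x)/B(x)$. Then $G(y)\geqslant qB(y)$ and, since $G$ and $B$ are increasing,
\begin{equation}
\label{means}
0\leqslant G(x)-G(y)\leqslant q\,[B(x)-B(y)]\,,\qquad0\leqslant B(x)-B(y)\leqslant B(x)\,.
\end{equation}

\subsection{Supremum of $R$ and related distributions}

Let $n$ be binomial with parameters $N$, $p$. The derivation of \Eq{pairsum}, applied to $F=n\ln n$, gives $\Var(n\ln n)=Np(1-p)V(p,0)$. Equation~(\ref{shift}) gives $\E[n(N-n)\ln^2n]=N^2p(1-p)W(p,0)$. Thus
\begin{equation}
\label{rho}
\rho_N(p)\equiv\frac{V(p,0)}{W(p,0)}=\frac{N\Var(n\ln n)}{\E[n(N-n)\ln^2n]}\,,\qquad\kappa_N=\sup_{0<p<1}\rho_N(p)\,.
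\end{equation}
By Eqs.~(\ref{split}), (\ref{diag}) and $G/B\leqslant C$,
\begin{equation}
\label{explicit}
\rho_N(p)\leqslant\max\left\{\frac{2N}{N-2},\ \frac N{N-1}\,\frac{G^2(p)}{B^2(p)}\right\}\leqslant\frac{4N(N-1)}{(N-2)^2}\,,
\end{equation}
so $\kappa_N$ is finite. As $p\to0$, the outcome $n=2$ dominates the numerator and the denominator in \Eq{rho}, and $\rho_N(p)\to2N/(N-2)$. Hence $\kappa_N\geqslant2N/(N-2)$.

For $0<y\leqslant x$, Eqs.~(\ref{split})--(\ref{means}) now imply
\[
V(x,y)-\kappa_NW(x,y)\leqslant\left(q^2-\frac{N-1}N\kappa_N\right)[B(x)-B(y)]^2+v(x)-\kappa_Nw(x)\,.
\]
If the factor in parentheses is nonpositive, so is the right-hand side, by \Eq{diag}. Otherwise, replacing $B(y)$ with zero increases the right-hand side and turns it into $V(x,0)-\kappa_NW(x,0)$, which is nonpositive by the definition of $\kappa_N$. In both cases $V\leqslant\kappa_NW$, and \Eq{pairsum} gives $R\leqslant\kappa_N$.

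Conversely, take $s_1=p$ and $s_i=(1-p)/(M-1)$ for $i>1$. The polynomials $V$, $W$ vanish at the origin. As $M\to\infty$, the sums in \Eq{pairsum} therefore tend to $p(1-p)V(p,0)$ and $p(1-p)W(p,0)$, so $R\to\rho_N(p)$.

We have proved the following. \emph{For every $N\geqslant3$, the supremum of $R$ over all distributions equals $\kappa_N$. It is approached by one outlier state on a uniform background of diverging size.}

To find the limit of $\kappa_N$, let $N\to\infty$ with $p$ depending on $N$. Along a subsequence, one of three cases occurs.
\begin{enumerate}
\item If $Np\to\lambda\in(0,\infty)$, then $n$ converges with all its moments to a Poisson variable $P_\lambda$ of mean $\lambda$. Hence $\rho_N(p)$ tends to the quantity $\rho_\infty(\lambda)$ defined below.
\item If $Np\to0$, the outcome $n=2$ again dominates, because $\Prob(n=k+1)\leqslant\frac{Np}{1-p}\Prob(n=k)$. Hence $\rho_N(p)\to2$.
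\item If $Np\to\infty$, then $B(p)\to\infty$, while $G(p)-B(p)=\frac N{N-1}\E\epsilon(a)$ is bounded. Equation~(\ref{explicit}) gives $\limsup\rho_N(p)\leqslant2$.
\end{enumerate}
Since $\rho_\infty(\lambda)\to2$ as $\lambda\to0$, it follows that
\begin{equation}
\label{kappa}
\lim_{N\to\infty}\kappa_N=\kappa_\infty\equiv\sup_{\lambda>0}\rho_\infty(\lambda)\,,\qquad\rho_\infty(\lambda)\equiv\frac{\Var(P_\lambda\ln P_\lambda)}{\E(P_\lambda\ln^2P_\lambda)}\,.
\end{equation}
Summing the Poisson series gives $\rho_\infty\cong2.40$, $2.53$, $2.55$, $2.52$ at $\lambda=0.5$, $1$, $1.4$, $2$, and a maximum $\kappa_\infty\cong2.55$ near $\lambda=1.4$. No proof below relies on these numerical values.

The extremal distributions have the same shape as those that maximize $\Lambda_0$~\cite{Ricci,ReebWolf}. There, however, the outlier carries more than half of the probability. Here, for large $N$, it is visited about $1.4$ times in the whole sample.

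\section{Infimum of the variance ratio $R$}
\label{inf}

We bound $V$ from below and $W$ from above by the same two quantities, namely $(\E D)^2=[G(x)-G(y)]^2$ and
\begin{equation}
\label{T}
T\equiv\frac{1-x}x\pi_x^2+\frac{1-y}y\pi_y^2+2\pi_x\pi_y=\frac{\pi_x^2}x+\frac{\pi_y^2}y-(\pi_x-\pi_y)^2\,.
\end{equation}

\subsection{Bounds for a pair of states}

With $\alpha_x=\E\Delta g(a')$, one has
\[
\Var(\E_1D)=x(1-x)\alpha_x^2+y(1-y)\alpha_y^2+2xy\,\alpha_x\alpha_y\,.
\]
By Eqs.~(\ref{incr}), (\ref{umeans}), this is at least $T/(N-1)^2$. Equation~(\ref{H1}) then gives
\begin{equation}
\label{Vlow}
V\geqslant(\E D)^2+\frac T{2(N-1)}\,.
\end{equation}

Turning to $W$, \Eq{ES} yields
\[
\Var A\leqslant(N-2)\E\left\{x(1-x)[\Delta L(a'')]^2+y(1-y)[\Delta L(b'')]^2+2xy\,\Delta L(a'')\Delta L(b'')\right\}.
\]
The squares are bounded by \Eq{incr}. With the inequality of arithmetic and geometric means, \Eq{incr} also gives
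\[
2\Delta L(a'')\Delta L(b'')\leqslant\frac1{(a''+1)(b''+2)}+\frac1{(a''+2)(b''+1)}\,.
\]
Let $\xi_x\equiv\E[\mathbf1_{a\geqslant1}/(a+1)]$. By \Eq{shift} and the negative correlation noted after \Eq{cov},
\begin{align*}
\E\frac{(N-1)(N-2)x^2}{(a''+1)(a''+2)}&=\Prob(a\geqslant2)\,,\\
\E\frac{(N-1)(N-2)xy}{(a''+1)(b''+2)}&=\E\left(\mathbf1_{a\geqslant1}\frac b{b+1}\right)\leqslant\pi_x(\pi_y-\xi_y)\,.
\end{align*}
Consequently,
\begin{equation}
\label{VarA}
(N-1)\Var A\leqslant\frac{1-x}x\Prob(a\geqslant2)+\frac{1-y}y\Prob(b\geqslant2)+2\pi_x\pi_y-\pi_x\xi_y-\pi_y\xi_x\,.
\end{equation}
The appendix shows that
\begin{equation}
\label{binomial}
\frac{1-x}x\Prob(a\geqslant2)\leqslant\frac{1-x}x\pi_x^2-\frac{\pi_x^2}{Nx}+\pi_x\xi_x\,.
\end{equation}
Inserting this for $x$ and $y$, and using both forms of \Eq{T}, gives
\[
(N-1)\Var A\leqslant\frac{N-1}N\,T+(\pi_x-\pi_y)(\xi_x-\xi_y)\,.
\]

Because $\frac d{dx}\E f(a)=(N-1)\E\Delta f(a')$, any $f$ with $|\Delta f|\leqslant\Delta g$ satisfies $|\E f(a)-\E f(b)|\leqslant|\E D|$. By Eqs.~(\ref{eps}), (\ref{incr}), this applies to $h(m)$, to $\mathbf1_{m\geqslant1}$ and to $2\cdot\mathbf1_{m\geqslant1}/(m+1)$. Thus $|\E A|$, $|\pi_x-\pi_y|$ and $2|\xi_x-\xi_y|$ are all at most $|\E D|$, and
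\[
NW\leqslant\left(N-\frac12\right)(\E D)^2+\frac{N-1}N\,T\leqslant\frac{2(N-1)^2}N\,V\,.
\]
The last step uses \Eq{Vlow} and $N-\frac12\leqslant2(N-1)^2/N$, which holds for $N\geqslant3$. By \Eq{pairsum}, this proves the lower bound in \Eq{main}.

\subsection{Infimum of $R$ and the fair coin}

For $s_1=s_2=1/2$, let $t=2\widehat p_1-1$. Uniformly on $|t|\leqslant1$,
\[
\ln2-\hH=\frac{t^2}2+\frac{t^4}{12}+O(t^6)\,,\qquad\hL=t^2-\frac{t^4}3+O(t^6)\,.
\]
Here $\E t^2=N^{-1}$, $\E t^4=3N^{-2}-2N^{-3}$, $\E t^6=15N^{-3}+O(N^{-4})$, and $\E t^{2k}=O(N^{-k})$. Hence
\[
\sigma^2_{\hH}=\frac1{2N^2}+\frac1{2N^3}+O(N^{-4})\,,\qquad\E(\hL)=\frac1N-\frac1{N^2}+O(N^{-3})\,,
\]
in agreement with the expansions of Refs.~\cite{Harris,Ricci,Shternshis}, which already imply $R\to1/2$ for a fixed uniform distribution. The fair coin thus has $R=1/2+1/N+O(N^{-2})$, and the lower bound has the same expansion.

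In summary, \emph{every distribution has $R\geqslant N^2/[2(N-1)^2]$, and the infimum of $R$ equals $1/2+1/N+O(N^{-2})$.}

The argument also bounds the bias of $\hL$ at every sample size. The right-hand side of \Eq{VarA} is at most $1/x+1/y$, and $\sum_{i<j}(s_i+s_j)=M-1$. Moreover $0\leqslant\Delta h\leqslant u$, so that $0\leqslant B'(x)\leqslant1/x$ by \Eq{umeans}. Therefore
\begin{equation}
\label{bias}
\E(\hL)\leqslant\frac{N-1}N\sum_{i<j}s_is_j[B(s_i)-B(s_j)]^2+\frac{M-1}N\leqslant\Lambda_0+\frac{M-1-\Lambda_0}N\,.
\end{equation}

\section{Dependence on the support size $M$}
\label{support}

The extremal distributions of Sec.~\ref{sup} have far more states than observations. Suppose instead that $N>M$, and let $\ell\equiv\ln(N/M)$.

Define the seminorm $\|f\|^2\equiv\sum_{i<j}s_is_j\E\{[f(a)-f(b)]^2\}$, with $(x,y)=(s_i,s_j)$ in each term. Jensen's inequality in \Eq{VW} gives
\[
N\sigma^2_{\hH}\leqslant\|g\|^2\,,\qquad\E(\hL)\geqslant\frac{N-1}N\|h\|^2\,.
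\]
Consider a histogram $\{n_i\}$ of $N+1$ visits. By \Eq{shift}, $\frac N{N+1}\|f\|^2$ is the expected variance of the values $f(n_i-1)$ under the weights $n_i/(N+1)$.

Under these weights, the mean $\bar z$ of $L(n_i-1)=\ln n_i$ exceeds $\ell$, because the entropy of the histogram is at most $\ln M$. The properties of $\psi$ give, for every $z\geqslant0$,
\[
|\psi(z)-\psi(\bar z)|\leqslant\frac{\psi(\bar z)}{\bar z}\,|z-\bar z|\leqslant\frac{|z-\bar z|}\ell\,.
\]
It follows that $\|\epsilon\|\leqslant\|L\|/\ell$. If $\ell\geqslant1$, the triangle inequality gives $\|g\|\leqslant(1+1/\ell)\|L\|$ and $\|h\|\geqslant\frac{N-2}{N-1}\|L\|$, so that
\begin{equation}
\label{knownM}
R\leqslant\frac{N(N-1)}{(N-2)^2}\left[1+\frac1{\ln(N/M)}\right]^2.
\end{equation}
For $0<\ell<1$ the same bound follows from \Eq{explicit}.

The logarithm cannot be removed. Let $\ell\to\infty$, with $M\geqslant2$ varying arbitrarily. Give probability $y=1/(N\sqrt\ell)$ to each of $k=\lfloor M/2\rfloor$ states, and a common probability $x$ to the others. The pairs made of one state of each kind have total weight $\eta=ky(1-ky)$, which is of order $M/(N\sqrt\ell)$. By \Eq{limits}, $G(y)\to0$, $B(x)=\ell+O(1)$ and $G(x)-B(x)\to1$. Equations~(\ref{Vlow}), (\ref{bias}) then give
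\[
R\geqslant\frac{\eta\,[G(x)-G(y)]^2}{\eta B^2(x)+M/N}=\frac{[B(x)+1+o(1)]^2}{B^2(x)+O(\sqrt\ell)}=1+\frac{2+o(1)}\ell\,.
\]
Together with \Eq{knownM}, this shows that, \emph{as $N/M\to\infty$, the supremum of $R$ over distributions on $M$ states is}
\begin{equation}
\sup R=1+\frac{2+o(1)}{\ln(N/M)}\,.
\end{equation}

\section{Examples}
\label{examples}

\subsection{Error bar of a single sample}

Although $R$ is a ratio of averages, the constant $\kappa_\infty$ also appears in typical samples. Give probability $\lambda/N$ to each of $k$ states, and spread the remainder uniformly on $N^3$ states. The background contributes at most $\sum n_i(n_i-1)$, summed over its own states, to each of $\sum_in_i\ln n_i$ and $\sum_in_i\ln^2n_i$. This contribution has mean $O(1/N)$.

As $N\to\infty$ with $k$ fixed, the counts of the $k$ states converge, with their moments, to independent Poisson variables $P_i$ of mean $\lambda$. Hence, jointly in distribution,
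\[
N[\E(\hH)-\hH]\to\sum_{i=1}^k[P_i\ln P_i-\E(P_i\ln P_i)]\,,\qquad N\hL\to\sum_{i=1}^kP_i\ln^2P_i\,.
\]
Now let $k$ diverge slowly enough with $N$. By the central limit theorem and the law of large numbers,
\[
\frac{\hH-\E(\hH)}{(\hL/N)^{1/2}}\to\mathcal N\big(0,\rho_\infty(\lambda)\big)\,.
\]
For $\lambda\cong1.4$, the usual $95\%$ interval thus contains $\E(\hH)$ with a limiting probability of about $78\%$.

\subsection{Mutual information}

The plug-in mutual information $\widehat I$ of a pair $(X,Y)$ is the sample mean of $\ln[\widehat p_{XY}/(\widehat p_X\widehat p_Y)]$. Its natural error bar is $(\widehat\Lambda_I/N)^{1/2}$, where $\widehat\Lambda_I$ is the empirical variance of the same quantity (compare Roulston~\cite{Roulston}). We show that \Eq{main} has no analogue here.

Fix $\beta\neq0$ and let $S$ be a fair bit. If $S=1$, let $X$, $Y$ be independent and uniform on $\lceil N^{2/3}\rceil$ symbols. If $S=0$, let $X=Y$ be uniform on $\lceil2e^{-\beta}N^{1/3}\rceil$ other symbols. For a given observation, let $m_X$, $m_Y$, $m_{XY}$ count the other observations that share its $X$, its $Y$, or both. Define
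\[
U=g(m_{XY})-g(m_X)-g(m_Y)\,,\qquad U'=L(m_{XY})-L(m_X)-L(m_Y)\,,
\]
and let $\mu=N^{1/3}/2$.

Given $S=1$, the binomial counts $m_X$, $m_Y$ have means asymptotic to $\mu$, while the mean of $m_{XY}$ tends to zero. Given $S=0$, the three counts coincide and their mean is asymptotic to $e^\beta\mu^2$. By \Eq{limits}, up to errors that vanish in mean square,
\[
U=-2\ln\mu-\beta-1+(\beta-1)S\,,\qquad U'=-2\ln\mu-\beta+\beta S\,.
\]
The difference $N\widehat I-U$ depends only on the other observations. Equations~(\ref{H1}), (\ref{ES}) therefore give
\[
\Var[\E(U\,|\,X,Y)]\leqslant N\Var\widehat I\leqslant\Var U\,.
\]
Since $S$ is a function of $X$, both sides tend to $(\beta-1)^2/4$. If $U'_1$, $U'_2$ refer to two distinct observations, then $\E(\widehat\Lambda_I)=\frac{N-1}{2N}\E[(U'_1-U'_2)^2]\to\beta^2/4$. Consequently,
\begin{equation}
\frac{N\Var\widehat I}{\E(\widehat\Lambda_I)}\to\left(1-\frac1\beta\right)^2,
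\end{equation}
which is zero for $\beta=1$ and unbounded as $\beta\to0$.

\section{Conclusions}
\label{conclusions}

For independent observations, the reliability of $\hL/N$ can be bounded without knowing any parameter of the source, not even its support size. Uniformly over all distributions, as $N\to\infty$,
\[
\frac1{\sqrt2}\leqslant\frac{\sigma_{\hH}}{[\E(\hL)/N]^{1/2}}\leqslant\sqrt{\kappa_\infty}+o(1)\,,\qquad\sqrt{\kappa_\infty}\cong1.60\,,
\]
and neither constant can be improved. At each $N\geqslant3$, $\kappa_N$ is the smallest factor by which $\hL/N$ must be multiplied to be conservative, on average, for every distribution. When $M$ is known and small compared with $N$, \Eq{knownM} provides a smaller factor.

These results concern the fluctuations of $\hH$ around its mean. Its bias, which can dominate in undersampled systems, must be treated separately. The infimum of $R$ has been determined only up to $O(N^{-2})$, and we have not proved that the fair coin is the exact minimizer.

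\begin{thebibliography}{99}
\bibitem{Basharin} G. P. Basharin, Theory Probab. Appl. \textbf{4}, 333 (1959).
\bibitem{Harris} B. Harris, in \emph{Topics in Information Theory}, Colloq. Math. Soc. J\'anos Bolyai, Vol.~16 (North-Holland, Amsterdam, 1977), p.~323.
\bibitem{Hutcheson} K. Hutcheson, J. Theor. Biol. \textbf{29}, 151 (1970).
\bibitem{Ricci} L. Ricci, A. Perinelli, and M. Castelluzzo, \emph{Estimating the variance of Shannon entropy}, Phys. Rev. E \textbf{104}, 024220 (2021).
\bibitem{ReebWolf} D. Reeb and M. M. Wolf, IEEE Trans. Inf. Theory \textbf{61}, 1458 (2015), arXiv:1304.0036.
\bibitem{Shternshis} A. Shternshis and P. Mazzarisi, \emph{Variance of entropy for testing time-varying regimes with an application to meme stocks}, arXiv:2211.05415.
\bibitem{Morris} C. Morris, Ann. Stat. \textbf{3}, 165 (1975).
\bibitem{Paninski} L. Paninski, Neural Comput. \textbf{15}, 1191 (2003).
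\bibitem{MiaoYu} Y. Miao and Z. Yu, \emph{Some asymptotic behaviors for the plug-in estimator of entropy}, arXiv:2409.19340.
\bibitem{Antos} A. Antos and I. Kontoyiannis, Random Struct. Algorithms \textbf{19}, 163 (2001).
\bibitem{Jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman, IEEE Trans. Inf. Theory \textbf{63}, 6774 (2017).
\bibitem{EfronStein} B. Efron and C. Stein, Ann. Stat. \textbf{9}, 586 (1981).
\bibitem{Hoeffding} W. Hoeffding, Ann. Math. Stat. \textbf{19}, 293 (1948), Sec.~5.
\bibitem{Roulston} M. S. Roulston, Physica D \textbf{125}, 285 (1999).
\end{thebibliography}

\end{document}
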